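# Welfare Maximization with Forward-Looking Agents: The Sample Complexity of Planning in Markov Exchange Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markov exchange economy of Liu et al. (2022), a planner controls a Markov state while $N$ myopic agents trade $L$ goods at competitive prices. We remove the myopia. Agents may borrow, save and insure, so today's prices depend on the planner's future policy. The planner knows neither the dynamics nor the concave utilities, and seeks the policy and equilibrium of highest welfare.

For smooth, strongly concave utilities and noisy utility reports, we show that the number of episodes needed for small suboptimality $\varepsilon$, in the worst case over financial markets, is
$$\widetilde\Theta\big(S(H/\varepsilon)^{2+\min\{N-1,L\}/2}\big),$$
where $S$ is the number of states and $H$ is the horizon. Smoothness and strong concavity can be dropped when $N>L$. With complete markets, risk aversion suffices, and the problem reduces to ordinary Markov decision processes with no equilibrium oracle. Without smoothness the market structure matters: two agents need $\widetilde\Theta(\varepsilon^{-5/2})$ episodes under complete markets, but $\Omega(\varepsilon^{-(L+2)/2})$ under position limits. We also determine the rate for myopic agents, in which $L$ is replaced by $L-1$.

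## 1. Introduction

Liu et al. (2022) introduced the Markov exchange economy (MEE) to give a theory for learned economic policy, such as the tax design of Zheng et al. (2020). Their agents are myopic. Each state therefore has its own market, whose outcome supplies a reward, and the planner solves a Markov decision process (MDP).

This reduction fails once agents can move wealth across time. Consider a shared computing cluster whose users may lend today's quota against tomorrow's. An announcement about next week's capacity changes their wealth, and hence today's allocation. The welfare earned at a state now depends on the whole policy. Choosing a policy in anticipation of this response is the Ramsey problem of public finance, to which Bellman's principle does not directly apply (Kydland & Prescott, 1977).

A second issue arises even with myopic agents. The suboptimality metric of Liu et al. vanishes at any selection of equilibria to which the planner best responds. Different selections can have very different welfare. We therefore ask:

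*How many episodes does a planner need to learn the welfare-maximizing policy and equilibrium when agents look ahead and their preferences have no parametric form?*

There are three obstacles. Policies and prices may depend on the entire history. Equilibria form a nonconvex set that changes discontinuously with preferences. Finally, each utility is an unknown function of $L$ variables, and it is unclear how much of it must be learned.

**Contributions.** With noisy reports, our bounds have the form $\varepsilon^{-2-D/2}$, with the following dimensions $D$.

| Markets | Utilities | Upper bound | Lower bound |
|---|---|---|---|
| worst competitive structure | regular | $\min\{N-1,L\}$ | the same |
| complete | concave, risk-averse | $\min\{N-1,L\}$ | the same |
| no assets (myopic), $L\ge2$ | concave | $\min\{N-1,L-1\}$ | the same |
| worst structure | concave | $L$ | $L$ if $N>L$; $L-2$ if $N=2$, $L\ge3$ |

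Three conclusions follow. First, the Ramsey problem is learnable under every market structure, with an exponent that does not grow with the horizon. In the first and third rows, the leading dependence on $S$ and $H$ is also optimal. Second, looking ahead costs as much as adding one good, and this cost already appears with two dates. Third, for nonsmooth preferences, completing the markets can remove the number of goods from the exponent.

### 1.1. Related Work

The closest works are Liu et al. (2022) and Guo et al. (2021). The former treats myopic agents and function classes of bounded eluder dimension, and allows infinite state spaces. The latter treats a static economy with parametric utilities. Zhong et al. (2021) learn Stackelberg equilibria with myopic followers. For known models, Goktas et al. (2025) study recursive equilibria of dynamic economies, and Kubler (2026) searches over equilibria by Bayesian optimization. Devanur & Kannan (2008) show that few agents or few goods make equilibrium computation easier in piecewise-linear markets. We know of no earlier minimax rate for learning a Ramsey plan.

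We borrow several ideas. Welfare weights are due to Negishi (1960), and attaching multipliers to lifetime budget constraints follows Lucas & Stokey (1983). Lemma A.2 combines the center-of-gravity method with the parametrization of Minty (1962). It is an oracle version of the convex approximation argument of Dudley (1974). Lemma A.3 adapts reward-free exploration (Jin et al., 2020; Ménard et al., 2021).

**Notations.** Constants $C,c>0$ depend only on $N$, $L$ and the parameter $\kappa$ below, and may change between lines. The symbols $O,\Omega$ hide such constants, and $\widetilde O,\widetilde\Theta$ also hide powers of $\log(SBH/\varepsilon)$. We write $|\cdot|$ for the Euclidean norm, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $\mathbf 1$ for the all-ones vector.

## 2. Preliminaries

### 2.1. Markov Exchange Economy with Forward-Looking Agents

There are $N\ge2$ agents, $L$ goods, $S$ states, at most $B$ planner actions and $H$ steps. States evolve by $s_1\sim P_0$ and $s_{h+1}\sim P_h(\cdot\mid s_h,b_h)$. A *node* is a pair $z=(h,s)$. At node $z$, agent $i$ has a known endowment $e_{z,i}$ and an unknown utility $u_{z,i}:X\to[0,1]$, where $X=[0,1]^L$. Units are chosen so that $\sum_ie_{z,i}=\mathbf 1$. We omit $z$ when it is clear.

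A *history* is a sequence $\tau_h=(s_1,b_1,\dots,s_h)$. A policy $\pi$ maps histories to distributions over actions. A consumption stream $y$ maps histories to $X$ and gives lifetime utility
$$U_i(\pi,y)=\mathbb E_\pi\sum_{h=1}^H u_{(h,s_h),i}(y(\tau_h)).$$

**Definition 2.1 (Market Structure).** A *plan* consists of a policy $\pi$, a budget set $\mathcal Y_i$ of streams for each agent, and streams $x_i\in\mathcal Y_i$. A *market structure* $\mathcal M$ is a known set of plans. It is *competitive* if each of its plans satisfies three conditions:

1. $\sum_ix_i(\tau)=\mathbf 1$ for every history $\tau$.
2. Each $\mathcal Y_i$ is convex.
3. There are spot prices $Q(\tau)\in\mathbb R_+^L$ such that $\mathcal Y_i$ contains every $y$ with $Q(\tau)\cdot y(\tau)\le Q(\tau)\cdot x_i(\tau)$ for all $\tau$.

Competitive structures include the sequential asset markets of Radner (1972), with real or nominal assets, convex borrowing limits and lump-sum taxes. General structures also allow nonlinear taxes and storage.

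We name three competitive examples. Each contains all plans with any policy, any prices $Q\ge0$, and affordable streams that clear the market. Write $E_i(\tau)=Q(\tau)\cdot(y(\tau)-e_i(\tau))$ for net expenditure.

- In $\mathcal M_{\rm myo}$, the budget constraint is $E_i(\tau)\le0$ for every $\tau$. This gives the myopic agents of Liu et al.
- In $\mathcal M_{\rm com}$, it is $\sum_\tau E_i(\tau)\le0$. These are complete markets.
- In $\mathcal M_{\rm two}$, the horizon is even. For each history at an odd step, the sum of $E_i$ over that history and its immediate successors is at most zero. Thus agents trade one-period contingent claims at odd steps.

In $\mathcal M_{\rm myo}$ and $\mathcal M_{\rm com}$ it suffices to find affordable streams with $\sum_ix_i\le\mathbf 1$. The leftover goods are worth exactly the total unspent income, so they can be handed out in proportion to it (arbitrarily if it is zero).

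### 2.2. The Goal: Welfare Maximization over Equilibria

The welfare and the equilibrium gap of a plan are
$$W=\sum_iU_i(\pi,x_i),\qquad {\rm Gap}=\sum_i\Big[\sup_{y\in\mathcal Y_i}U_i(\pi,y)-U_i(\pi,x_i)\Big].$$
An *equilibrium* is a plan in $\mathcal M$ with zero gap. We consider economies that have one, and let $W^\star$ be the supremum of welfare over equilibria. The suboptimality of a plan is
$${\rm SubOpt}={\rm Gap}+(W^\star-W)^+.$$

### 2.3. Utility Classes

Fix a known $\kappa\in(0,1]$. The following assumption holds throughout.

**Assumption 2.2 (Concave Economy).** Every endowment satisfies $e_{z,i}\ge\kappa\mathbf 1$. Every utility is concave, nondecreasing and $(1/\kappa)$-Lipschitz, and satisfies $u(\mathbf 1)-u(x)\ge\kappa\|\mathbf 1-x\|_\infty$.

This covers linear and Leontief utilities with positive coefficients. Some results use one further condition.

**Definition 2.3.** A utility is *risk-averse* if $\exp(\kappa u)$ is concave. It is *regular* if it is $\kappa$-strongly concave, its gradient is $(1/\kappa)$-Lipschitz, and its partial derivatives are at least $\kappa$.

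Risk aversion does not restrict how an agent ranks bundles within a period, because $\log(1+u)$ is always risk-averse.

## 3. Online Learning Algorithm

### 3.1. Setup and Learning Objective

**Online Learning Protocol.** At each step of an episode, the learner sees the state and assigns bundles with $\sum_ix_i\le\mathbf 1$. It receives reports $u_{z,i}(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians, and then takes an action. We allow $\sigma=1$ (noisy reports, as in Guo et al.) and $\sigma=0$ (exact reports, as in Liu et al.). After $K$ episodes the learner outputs a plan in $\mathcal M$.

**Learning Objective.** Let $K(\varepsilon)$ be the least $K$ for which some learner has $\mathbb E[{\rm SubOpt}]\le\varepsilon$ on every economy in the class. Put
$$\eta=\varepsilon/H,\qquad\alpha(D)=D/2+2\sigma.$$

### 3.2. Algorithm: Model Estimation, Market Probing and Planning

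**Model Estimation Step.** The learner first finds a kernel $\widehat P$ whose trajectory law is within $\eta$ of the truth, in total variation, under every policy.

**Market Probing Step.** At each node it runs a *node routine*, which chooses the bundles to test. The routine is restarted at accuracies $1/2,1/4,\dots$, and the planner steers toward nodes where accuracy is poor. There are four routines.

- For general structures, the routine learns each utility everywhere.
- For regular utilities, it learns values and gradients only near the efficient allocations.
- For complete markets, it computes a reward adjusted by multipliers on the agents' budgets. The multipliers are updated between runs by cutting planes.
- For myopic agents with $N>L$, it learns demand at logarithmically many income levels. If $N\le L$, it applies the complete-market method to each node separately.

**Planning Step.** Among plans whose estimated gap is $O(\varepsilon)$, the learner returns one of nearly maximal estimated welfare. For complete markets, this plan is a mixture of solutions of ordinary MDPs.

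### 3.3. Main Theoretical Results for Online Learning

**Theorem 3.1 (Upper Bounds).** *Under Assumption 2.2,*
$$K(\varepsilon)\le\widetilde O\big(S(H/\varepsilon)^{\alpha(D)}+S^2BH^6/\varepsilon^2\big)$$
*in each of the following cases.*

*(a) $\mathcal M$ is arbitrary and $D=L$.*

*(b) $\mathcal M$ is competitive, utilities are regular, and $D=N-1$.*

*(c) $\mathcal M=\mathcal M_{\rm com}$, utilities are risk-averse, $\sigma=1$, and $D=N-1$. Here the output policy is Markov. For fixed $N,L,\kappa$, the learner uses ${\rm poly}(S,B,H,1/\varepsilon)$ arithmetic operations.*

*(d) $\mathcal M=\mathcal M_{\rm myo}$ and $D=\min\{N,L\}-1$.*

In every case the benchmark $W^\star$ includes all history-dependent plans in $\mathcal M$. The proof is in Appendix B.

## 4. Lower Bounds

### 4.1. Hard Economies

The first construction starts from a time-separable economy with a continuum of equilibria through the welfare-maximizing allocation. A small perturbation destroys all these equilibria, and a hidden local change restores one of them. In the second construction, prices are indeterminate at a kink of the utilities. Only a hidden extreme price lets the available assets finance the efficient transfer.

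### 4.2. Main Theoretical Results for Lower Bounds

In this section $\kappa\le\kappa_0(N,L)$ and $\varepsilon\le cH$. The hard economies have equal endowments, known transitions and a single planner action. The proofs are in Appendix C.

**Theorem 4.1 (Matching Lower Bounds).** *Even for utilities that are both regular and risk-averse,*
$$K(\varepsilon)\ge cS(H/\varepsilon)^{\alpha(D)}.$$
*Here $D=\min\{N-1,L\}$ for $\mathcal M_{\rm two}$, and $D=\min\{N,L\}-1$ for $\mathcal M_{\rm myo}$ with $L\ge2$.*

Together with Theorem 3.1(a,b), this proves the rate displayed in the abstract. When $H=2$ and $S=B=1$, we have $\mathcal M_{\rm two}=\mathcal M_{\rm com}$, so the exponent is also optimal for complete markets.

**Theorem 4.2 (The Cost of Position Limits).** *Let $N=H=2$, $S=B=1$ and $L\ge3$. There is a competitive structure, consisting of commodity swaps with a convex position limit, for which risk-averse utilities require*
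$$K(\varepsilon)\ge c\,\varepsilon^{-\alpha(L-2)}.$$

With noisy reports this is $\varepsilon^{-(L+2)/2}$. The same class of utilities needs only $\widetilde O(\varepsilon^{-5/2})$ episodes under complete markets. In particular, regularity cannot be dropped from Theorem 3.1(b).

## 5. Discussions and Conclusions

Myopia is not needed for learning an optimal policy in an MEE. With noisy reports, the leading cost is that of learning preferences, and the number of planner actions enters only a lower-order term.

Our results assume finitely many states and truthful, price-taking agents whose choices do not affect the state. They measure the final plan, and exploration need not take place in equilibrium. Constants and logarithmic powers depend on $N$ and $L$, and computational efficiency is claimed only in Theorem 3.1(c). The exact worst-case exponent for nonsmooth utilities with $N\le L$ remains open.

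## A. Auxiliary Lemmas

An *evaluation* of $u_{z,i}(x)$ to accuracy $\gamma$ averages $\widetilde O(\gamma^{-2\sigma})$ reports. By a union bound, all evaluations and all uses of Lemma A.3 succeed with probability at least $1-\eta$. On this event we prove ${\rm SubOpt}\le C\varepsilon$.

Since ${\rm SubOpt}\le2NH$ always, this suffices after rescaling $\varepsilon$. For the same reason we may assume $\eta\le c$. The learner stops if it exceeds its episode budget. Estimates are rounded to a finite grid, so all selections are measurable.

The first lemma is classical (Nemirovski & Yudin, 1983). We include a proof for fixed dimension.

**Lemma A.1 (Search).** *Let $f$ be continuous and concave, with $|f|\le C$, on a known compact convex set of dimension at most $C$. A deterministic procedure finds an $\eta$-maximizer from $\widetilde O(1)$ values of $f$, each with arbitrary error at most $\eta/\widetilde O(1)$.*

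*Proof of Lemma A.1.* On $[0,1]$, evaluate the two trisection points to accuracy $\gamma$. Discard the outer third next to the lower estimate, and repeat. By concavity, each round lowers the maximum over the interval by at most $2\gamma$.

After $T$ rounds the interval has length $l=(2/3)^T$. Let $y^\star$ maximize $f$ on it and let $y$ be any of its points. Return $(1-2l)y+l$. This point equals $(1-2l)y^\star+2ly'$ for some $y'\in[0,1]$, so its loss is at most $2T\gamma+Cl$. Take $T=O(\log(1/\eta))$.

In higher dimension, apply this procedure to the maximum of $f$ over all coordinates but the first. That function is concave and can be evaluated recursively. Each dimension multiplies the cost and the error by $O(T)$. ∎

**Lemma A.2 (Cuts).** *Let $\Theta$ be a compact convex set of dimension $k\le C$ and diameter at most $C$. Suppose a query $\theta_t\in\Theta$ returns an arbitrary vector $a_t$ with $|a_t|\le C$.*

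*(i) With $O(\log(1/\eta))$ queries one can ensure that each $\theta\in\Theta$ has an index $t$ with $a_t\cdot(\theta_t-\theta)\le\eta$.*

*(ii) With $\widetilde O(\eta^{-k/2})$ queries one can ensure that each $\theta\in\Theta$ and each $|g|\le C$ have an index $t$ with $(a_t-g)\cdot(\theta_t-\theta)\le2\eta$.*

*Proof of Lemma A.2.* After projecting, we may assume that $\Theta$ has nonempty interior in $\mathbb R^k$.

(i) Query the centroid of the current set and keep the points with $a_t\cdot(\theta_t-\theta)\ge0$. If $a_t=0$, we are done. Otherwise the volume shrinks by a factor of at most $1-1/e$, because every halfspace through the centroid contains at least a $1/e$ fraction of it (Grünbaum, 1960). If some $\theta$ violates the conclusion, the set $\theta+c\eta(\Theta-\theta)$ survives every cut. This is impossible after $O(\log(1/\eta))$ cuts.

(ii) For each $y$ in a $\sqrt\eta$-net of $\{\theta+g\}$, run (i) with the vectors $a_t+\theta_t-y$. Given $\theta$ and $g$, choose $y$ so that $r=\theta+g-y$ has $|r|\le\sqrt\eta$. For some $t$,
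$$\eta\ge(a_t-g)\cdot(\theta_t-\theta)+|\theta_t-\theta|^2+r\cdot(\theta_t-\theta).$$
The last two terms sum to at least $-\eta/4$. ∎

Write $\widehat{\mathbb E}$ for expectation under $\widehat P$, and let $z_h=(h,s_h)$.

**Lemma A.3 (Exploration).** *The following hold with high probability.*

*(i) In $\widetilde O(S^2BH^4/\eta^2)$ episodes the learner finds $\widehat P$ whose trajectory law is within $\eta$ of the truth in total variation under every policy.*

*(ii) Suppose a node routine reaches accuracy $\gamma$ in $\widetilde O(\gamma^{-a})$ visits, where $a\ge2$. In $\widetilde O(S\eta^{-a})$ further episodes, the learner completes it at accuracies $\eta_z\le1$ satisfying*
$$\max_\pi\widehat{\mathbb E}_\pi\sum_h\eta_{z_h}\le2\varepsilon.\tag{1}$$
*Here $\eta_z=1$ if no run is completed at $z$.*

*Proof of Lemma A.3.* (i) Treat $P_0$ as a transition from a dummy state. With high probability, every empirical transition based on $n$ samples has total variation error at most $\beta=\min\{1,\widetilde O(\sqrt{S/n})\}$. Coupling step by step bounds the distance between trajectory laws by $\mathbb E_\pi\sum_h\beta$, and also by $\widehat{\mathbb E}_\pi\sum_h\beta$.

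In each episode, play a policy maximizing $\widehat{\mathbb E}_\pi\sum_h\beta$, and stop when the maximum is at most $\eta$. The coupling bound gives $\widehat{\mathbb E}_\pi\sum_h\beta\le(H+1)\mathbb E_\pi\sum_h\beta$. So each episode before stopping collects expected bonus at least $\eta/(H+1)$. By Cauchy–Schwarz, $K$ episodes collect at most $\widetilde O(HS\sqrt{BK})$. The Azuma–Hoeffding inequality gives the claim.

(ii) Run the routine at accuracies $1/2,1/4,\dots$. After $n$ visits, $\eta_z\le\widetilde O((1+n)^{-1/a})$. Play a policy maximizing the left side of (1), and stop when (1) holds. By (i), each earlier episode has $\mathbb E_\pi\sum_h\eta_{z_h}\ge H\eta$. By Jensen's inequality, the realized total over $K$ episodes is $\widetilde O(HS^{1/a}K^{1-1/a})$. Apply Azuma–Hoeffding again. ∎

A routine has *order $D$* if it reaches accuracy $\gamma$ with $\widetilde O(\gamma^{-D/2})$ evaluations of accuracy $\gamma/\widetilde O(1)$. Lemma A.3 with $a=\max\{2,\alpha(D)\}$ then gives the episode count in Theorem 3.1. By part (i), replacing $P$ with $\widehat P$ changes the gap and the welfare of any plan by at most $C\varepsilon$.

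## B. Proofs for Online Learning Algorithm: Section 3

Let $\mathcal Q=[0,1/\kappa]^L$. Every utility has a supergradient in $\mathcal Q$ at every point of $X$, as one sees by taking limits from the interior.

### B.1. Proof for Theorem 3.1(a)

Fix a node, an agent and an accuracy $\gamma$. Apply Lemma A.2(ii) on $\mathcal Q$. For a query $q_t$, use Lemma A.1 to find a $\gamma$-maximizer $x_t$ of $u(x)-q_t\cdot x$. Record an estimate $\hat u_t$ of $u(x_t)$ and return $a_t=-x_t$. This routine has order $L$. Define
$$\hat u(x)=\min_t\,[\hat u_t+q_t\cdot(x-x_t)].$$
The choice of $x_t$ gives $\hat u\ge u-2\gamma$. Conversely, let $q\in\mathcal Q$ be a supergradient at $x$. Lemma A.2(ii) with $g=-x$ gives an index $t$ such that
$$u(x_t)+q_t\cdot(x-x_t)\le u(x)+(q_t-q)\cdot(x-x_t)\le u(x)+2\gamma.$$
Hence $\|\hat u-u\|_\infty\le3\gamma$.

By (1), the model $(\hat u,\widehat P)$ estimates every $U_i(\pi,y)$ within $C\varepsilon$. Thus every equilibrium has estimated gap at most some $C_1\varepsilon$. Among plans with this property, return one whose estimated welfare is within $\varepsilon$ of the supremum. It has ${\rm SubOpt}\le C\varepsilon$. ∎

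### B.2. Proof for Theorem 3.1(b)

Fix a node. Take a nonempty set $I$ of agents and weights $\lambda\in[\kappa^2,1]^I$ with largest entry $1$. Let $x(\lambda)$ maximize $\sum_{i\in I}\lambda_iu_i(x_i)$ over the allocations of $\mathbf 1$ to $I$. Let $\mathcal E(u)$ be the set of all these allocations.

For fixed $I$, strong concavity gives
$$c|x(\lambda)-x(\lambda')|^2\le\sum_i(\lambda_i-\lambda_i')\big(u_i(x_i(\lambda))-u_i(x_i(\lambda'))\big),$$
so $x(\lambda)$ is Lipschitz in $\lambda$.

**Lemma B.1 (Distance to Efficiency).** *Let $\sum_ix_i=\mathbf 1$, let $p\ge0$, and put*
$$g=\sum_i\Big[\max_{y\in X:\,p\cdot y\le p\cdot x_i}u_i(y)-u_i(x_i)\Big].$$
*Then ${\rm dist}(x,\mathcal E(u))^2\le Cg$.*

*Proof of Lemma B.1.* Let $y_i$ be the maximizers. Strong concavity gives $|y-x|\le C\sqrt g$. The constraints are polyhedral, so $y_i$ maximizes $u_i(y)-\mu_ip\cdot y$ on $X$ for some $\mu_i\ge0$. If $\mu_i=0$, then $y_i=\mathbf 1$, and the claim holds with $I=\{i\}$.

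Otherwise take $\lambda_i\propto1/\mu_i$, with largest entry $\lambda_1=1$ after relabeling. Rescale $p$ so that $y_i$ maximizes $\lambda_iu_i(y)-p\cdot y$. Suppose $\lambda_i<\kappa^2$ and $y_{i\ell}>0$. Then $p_\ell\le\lambda_i/\kappa<\kappa$. This forces $y_{1\ell}=1$, and so $y_{i\ell}\le C\sqrt g$.

Thus the agents outside $I=\{i:\lambda_i\ge\kappa^2\}$ hold $O(\sqrt g)$. The remaining bundles maximize $F=\sum_{i\in I}\lambda_iu_i$ subject to their own total $r$, and $r=\mathbf 1+O(\sqrt g)$.

It remains to show that this maximizer is Lipschitz in $r$. Let $\Pi_r$ be the projection onto $\{y\in X^I:\sum_iy_i=r\}$. For small $c$, the maximizer is the fixed point of $y\mapsto\Pi_r(y+c\nabla F(y))$, a contraction with a uniform rate. For each good, $\Pi_r$ adds a common number to all coordinates and clips them to $[0,1]$. All coordinates therefore move in the same direction as $r_\ell$ varies, so $\Pi_r$ is Lipschitz in $r$. The fixed point inherits this property. ∎

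**The routine.** For each $\lambda$ in a $\sqrt\gamma$-net of the weights, compute a $\gamma$-maximizer $\hat x$ by Lemma A.1. Evaluate each $u_i$ at $\hat x_i$, and at one point at distance $\sqrt\gamma$ from it along each coordinate axis. (Use distance $1/2$ if $\gamma>1/4$.) This routine has order $N-1$.

Call a regular profile *consistent* if it agrees with every evaluation within the stated accuracy. The true profile is consistent. Lemma A.1 is deterministic, so its guarantee holds for every consistent profile $u$. Hence each point of $\mathcal E(u)$ lies within $C\sqrt\gamma$ of some $\hat x$.

Let $u,u'$ be consistent and put $f_i=u_i'-u_i$. Finite differences give $|f_i(\hat x_i)|\le2\gamma$ and $|\nabla f_i(\hat x_i)|\le C\sqrt\gamma$. By smoothness, every allocation $x$ satisfies
$$|f_i(x_i)|+|\nabla f_i(x_i)|^2\le C\big(\gamma+{\rm dist}(x,\mathcal E(u))^2\big).\tag{2}$$

**Transfer between consistent profiles.** Work under $\widehat P$. Fix a plan whose gap under $u$ is $G$, and write $\|y\|^2=\widehat{\mathbb E}_\pi\sum_h|y(\tau_h)|^2$. By condition 3 of Definition 2.1, the spot gaps in Lemma B.1 have expected sum at most $G$. Combining this with (1) and (2) gives
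$$\widehat{\mathbb E}_\pi\sum_h|f_i(x_i)|+\|\nabla f_i(x_i)\|^2\le C(G+\varepsilon).$$
In particular, the welfare values under $u$ and $u'$ differ by at most $C(G+\varepsilon)$.

For $y\in\mathcal Y_i$, the stream $x_i+\frac{\kappa^2}2(y-x_i)$ is affordable and gains at most $G$. Smoothness gives
$$\langle\nabla u_i(x_i),y-x_i\rangle\le2G/\kappa^2+\tfrac\kappa4\|y-x_i\|^2.$$
By strong concavity, the gain from $y$ under $u'$ is then at most
$$2G/\kappa^2+\|\nabla f_i(x_i)\|\,\|y-x_i\|-\tfrac\kappa4\|y-x_i\|^2\le C(G+\varepsilon).$$
So the gap under $u'$ is at most $C(G+\varepsilon)$.

Choose any consistent $\hat u$ and plan as in Section B.1. Transfer from the true profile to $\hat u$ shows that every equilibrium is a candidate, with its welfare estimated within $C\varepsilon$. Transfer in the other direction shows that the output has ${\rm SubOpt}\le C\varepsilon$. ∎

### B.3. Proof for Theorem 3.1(c)

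Let $\Lambda$ be a $\sqrt\eta$-net of $\{\lambda\in\Delta_N:\min_i\lambda_i\ge\kappa^2/N\}$. For $p\ge0$ with $\|p\|_1\le1$, define
$$\phi_{z,i}(\lambda_i,p)=\max_{y\in X}\,[\lambda_iu_{z,i}(y)-p\cdot(y-e_{z,i})].$$
For an allocation with $\sum_ix_i\le\mathbf 1$, define $v_z^\lambda(x,p)\in\mathbb R^{N+1}$ by
$$v_{z,0}^\lambda=\sum_iu_{z,i}(x_i),\qquad v_{z,i}^\lambda=\lambda_iu_{z,i}(x_i)-\phi_{z,i}(\lambda_i,p).$$
Each coordinate is bounded and concave in $(x,p)$. For history-dependent $(\pi,x,p)$, put
$$V^\lambda=\frac1H\,\widehat{\mathbb E}_\pi\sum_hv^\lambda_{z_h}(x(\tau_h),p(\tau_h)).$$

**Lemma B.2 (Reduction to Linear Constraints).**

*(i) If an equilibrium has welfare $W$, then some $\lambda\in\Lambda$ and some $(\pi,x,p)$ satisfy $V^\lambda\ge(W/H,0,\dots,0)-C\eta\mathbf 1$.*

*(ii) Given $\lambda\in\Lambda$ and $(\pi,x,p)$ with $V^\lambda\ge(w,0,\dots,0)-O(\eta)\mathbf 1$, the learner can construct a plan with gap $O(\varepsilon)$ and welfare at least $Hw-O(\varepsilon)$.*

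*Proof of Lemma B.2.* (i) Let the equilibrium have prices $Q$. If $Q=0$, every agent would demand $\mathbf 1$ at all reached histories, which is infeasible. So all incomes are positive, and each budget constraint has a Lagrange multiplier $\mu_i\ge0$.

No agent consumes $\mathbf 1$ at all reached histories. Otherwise another agent would consume nothing, although she can afford a positive multiple of $\mathbf 1$. Hence $\mu_i>0$, and all budgets bind. At an unreached history, optimality gives $Q(\tau)\cdot x_i(\tau)=0$ for all $i$, so $Q(\tau)=0$.

Scale $Q$ so that the weights $\lambda_i=1/\mu_i$ sum to one. Set $p(\tau)=Q(\tau)/\Pr_\pi(\tau)$ at reached histories and $p(\tau)=0$ elsewhere. At reached histories, $x_i(\tau)$ maximizes $\lambda_iu_i(y)-p(\tau)\cdot y$. Comparing with $y=0$ gives $p\cdot x_i\le\lambda_i$, and hence $\|p\|_1\le1$.

Let $\lambda_1$ be the largest weight, and let $T>0$ be the expected number of steps with $x_1\ne\mathbf 1$. At those steps, comparing with $y=\mathbf 1$ gives $\|p\|_1\ge\kappa/N$. Any other agent $i$ thus earns at least $\kappa^2T/N$ and spends at most $\lambda_iT$. So $\lambda_i\ge\kappa^2/N$.

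Next we round the weights. Fix a reached history and $y\in X$, and let $d=u_i(y)-u_i(x_i)$. Risk aversion gives
$$u_i(x_i+r(y-x_i))-u_i(x_i)\ge\kappa^{-1}\log\big(1+r(e^{\kappa d}-1)\big).$$
Letting $r\downarrow0$ and using the optimality of $x_i$, we obtain
$$p\cdot(y-x_i)\ge\lambda_i(e^{\kappa d}-1)/\kappa\ge\lambda_i(d+\kappa d^2/3).$$
Choose $\lambda'\in\Lambda$ within $\sqrt\eta$ of $\lambda$. Then
$$\lambda_i'd-p\cdot(y-x_i)\le\sqrt\eta\,|d|-cd^2\le C\eta.$$
This says that $v_{z,i}^{\lambda'}\ge p\cdot(x_i-e_i)-C\eta$. Sum over steps, use the binding budgets, and replace $P$ by $\widehat P$.

(ii) Set $Q(\tau)=\widehat\Pr_\pi(\tau)\,p(\tau)$. Write $\widehat U_i$ for true utility under $\widehat P$, and $Q\cdot y$ for $\sum_\tau Q(\tau)\cdot y(\tau)$. The hypothesis gives, for every stream $y$,
$$\lambda_i\widehat U_i(y)-Q\cdot(y-e_i)\le\lambda_i\widehat U_i(x_i)+C\varepsilon.\tag{3}$$
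So no affordable stream beats $x_i$ by more than $C\varepsilon$.

Taking $y=x_i$ in (3) gives $Q\cdot(x_i-e_i)\ge-C\varepsilon$. These terms have nonpositive sum, so each is also at most $C\varepsilon$. Now take $y=\mathbf 1$ and sum over $i$. Since $\sum_i\|\mathbf 1-x_i\|_\infty\ge1$, Assumption 2.2 gives $Q\cdot\mathbf 1\ge cH$. Every income is therefore at least $cH$.

Multiplying each $x_i$ by $1-C\eta$ makes it affordable and loses at most $C\varepsilon$ in utility. Hand out the leftover goods and replace $\widehat P$ by $P$. ∎

**The algorithm.** Fix $\lambda\in\Lambda$ and a target $w\in[0,N]$. Apply Lemma A.2(i) on $\Delta_{N+1}$, answering a query $\omega_t$ as follows.

1. At each node, maximize $\omega_t\cdot v_z^\lambda(x,p)$ and estimate $v_z^\lambda$ at the maximizer. Nested uses of Lemma A.1 give a routine of order $0$, which we run through Lemma A.3(ii).
2. Solve the MDP with kernel $\widehat P$ and these estimated maxima as rewards.
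3. Return $a_t=\widehat V_t-(w,0,\dots,0)$, where $\widehat V_t$ is the estimated value of $V^\lambda$ for this solution.

By (1), $\widehat V_t$ is accurate within $C\eta$. Also $\omega_t\cdot\widehat V_t\ge\omega_t\cdot V^\lambda-C\eta$ for every $(\pi,x,p)$.

Suppose some $(\pi,x,p)$ meets the target with the tolerance in Lemma B.2(i). Then $\omega_t\cdot a_t\ge-C\eta$ for all $t$. By Lemma A.2(i), every $\omega$ has an index $t$ with $\omega\cdot a_t\ge-C_2\eta$. By the minimax theorem, some convex combination of the $a_t$ is at least $-C_2\eta\mathbf 1$. We *accept* $w$ whenever such a combination exists, which is a linear program.

Take an equilibrium with $W\ge W^\star-\varepsilon$. For its weight vector from Lemma B.2(i), all $w\le W/H$ are accepted. Bisection on $w$, for each $\lambda$, therefore finds an accepted target with $w\ge W/H-\eta$.

The corresponding mixture of policies has the same occupancy measure under $\widehat P$ as one randomized Markov policy. At each node, average $(x,p)$ using the occupancies as weights. By concavity, no coordinate of $V^\lambda$ decreases. Lemma B.2(ii) now supplies the output.

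There are $\widetilde O(\eta^{-(N-1)/2})$ queries, each using $\widetilde O(S\eta^{-2})$ episodes. The computations are dynamic programs, linear programs, and searches and centroids in fixed dimension. This gives the stated operation count. ∎

### B.4. Proof for Theorem 3.1(d)

Each node has a spot equilibrium by the standard fixed-point argument (Arrow & Debreu, 1954). Let $w_z^\star$ be the supremum of its equilibrium welfare. A plan with zero gap is a spot equilibrium at every reached history, so $W^\star\le\max_\pi\mathbb E_\pi\sum_hw^\star_{z_h}$.

It therefore suffices to give a routine that returns an affordable, market-clearing spot outcome with gap at most $C\gamma$ and welfare at least $w_z^\star-C\gamma$. The learner evaluates this welfare and solves the MDP with these rewards and kernel $\widehat P$. Inequality (1) then gives ${\rm SubOpt}\le C\varepsilon$.

**A routine of order $N-1$.** Apply Section B.3 to the economy consisting of one node. Use $\log(1+u_i)$ in coordinates $1,\dots,N$ of $v^\lambda$, and keep $\sum_iu_i$ in coordinate $0$. The transformed utilities are risk-averse and satisfy Assumption 2.2 with $\kappa/2$. They have the same spot equilibria, and gaps change by a factor of at most two. The proof applies unchanged.

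**A routine of order $L-1$.** We use the following lemma.

**Lemma B.3 (Learning along the Demand Surface).** *A routine of order $L-1$ produces a function $\hat u\le u+\gamma$ such that $\hat u(x^\star)\ge u(x^\star)-C\gamma$ whenever $x^\star$ is an optimal affordable bundle at some price in $\Delta_L$.*

*Proof of Lemma B.3.* Let $\mathcal D$ consist of $0$ and the numbers $\pm2^{-j}$ with $\gamma\le2^{-j}\le\kappa/2$. For $\beta\in\mathcal D$, the shifted endowment $e^\beta=e+\beta\mathbf 1$ lies in $[\kappa/2,1-\kappa/2]^L$. Comparing with $0$ and $\mathbf 1$ shows that, for $p\in\Delta_L$, every multiplier of the constraint $p\cdot(x-e^\beta)\le0$ lies in $J=[\kappa^2/2,2/\kappa]$.

For each $\beta$, apply Lemma A.2(ii) on $\Delta_L$. At a query $p_t$, use Lemma A.1 on the consumer's problem and on its dual. This gives a bundle $x_t$ and a number $\mu_t\in J$ such that $d_t=x_t-e^\beta$ satisfies $p_t\cdot d_t\le0$ and
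$$u(x)-u(x_t)\le\mu_tp_t\cdot(x-e^\beta)+\gamma\quad\text{for all }x\in X.\tag{4}$$
Record an estimate $\hat u_t$ of $u(x_t)$ and return $a_t=-d_t/\mu_t$. Using the queries for all $\beta$, define
$$\hat u(x)=\min_{q\in\mathcal Q}\max_t\,[\hat u_t-q\cdot(x_t-x)].$$
Taking $q$ to be a supergradient at $x$ shows that $\hat u\le u+\gamma$.

Fix $x^\star$ as in the statement, and consider the convex function
$$F(q)=\max_t\,[u(x_t)-u(x^\star)-q\cdot(x_t-x^\star)].$$
We must show that $F\ge-C\gamma$ on $\mathcal Q$.

First suppose $q=\mu p$, with $p\in\Delta_L$ and $\mu\in[\kappa^2/4,4/\kappa]$. Suppose also that $d=x^\star-e^\beta$ satisfies $|p\cdot d|\le\gamma$ for some $\beta\in\mathcal D$. Lemma A.2(ii) with $g=-d/\mu$ gives an index $t$ with
$$(d/\mu-d_t/\mu_t)\cdot(p_t-p)\le2\gamma.$$
Expanding and multiplying by $\mu\mu_t$ yields $\mu_tp_t\cdot d+q\cdot d_t\le C\gamma$. With (4), this proves $F(q)\ge-C\gamma$.

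Now take any $q\in\mathcal Q$. Let $q^\star$ be the price at which $x^\star$ is demanded, times its multiplier. Then $F(q^\star)\le0$, $\|q^\star\|_1\in J$ and $q^\star\cdot(x^\star-e)=0$. Put $q_r=(1-r)q^\star+rq$ and
$$\beta(r)=\frac{q_r\cdot(x^\star-e)}{\|q_r\|_1}=\frac{r\,q\cdot(x^\star-e)}{\|q_r\|_1}.$$
For $r$ up to a small constant $r_0$, the norm $\|q_r\|_1$ is within a factor two of $\|q^\star\|_1$, and $|\beta(r)|\le\kappa/2$. In particular $|\beta(r_0/8)|\le|\beta(r_0)|/2$. By continuity, some $r\in[r_0/8,r_0]$ has either $\beta(r)\in\mathcal D$ or $|\beta(r)|\le\gamma$. The first case applies to $q_r$, and convexity gives $-C\gamma\le F(q_r)\le rF(q)$. ∎

Apply the lemma to each agent. At every price, the best affordable values of $\hat u_i$ and $u_i$ differ by at most $C\gamma$. Every spot equilibrium thus has estimated gap at most $C_3\gamma$, and its welfare is underestimated by at most $C\gamma$. Among outcomes with estimated gap at most $C_3\gamma$, choose one of nearly maximal estimated welfare. Since $\hat u_i\le u_i+\gamma$, it has the required true gap and welfare. ∎

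## C. Proofs for Lower Bounds: Section 4

**Lemma C.1 (Testing).** *Suppose economies $0,1,\dots,M$, with $M\ge4N$, differ only in their utilities at certain nodes. Let $T$ be the expected number of visits to these nodes in economy $0$. Suppose each utility value differs from its value in economy $0$ for at most one index $j$, and then by at most $C\delta^2$. If $T\le cM\delta^{-4\sigma}$, a learner that lists at most $N$ indices includes the true one with probability at most $1/2$, on average over $j\ge1$.*

*Proof of Lemma C.1.* Let $T_j$ be the expected number of reports in economy $0$ whose mean would differ in economy $j$. Then $\sum_jT_j\le NT$. If $\sigma=0$, coupling bounds the total variation distance between the two transcripts by $T_j$. If $\sigma=1$, the chain rule for relative entropy and Pinsker's inequality bound it by $C\delta^2\sqrt{T_j}$. In either case its average over $j$ is at most $1/4$. In economy $0$, a uniform index is listed with probability at most $N/M\le1/4$. ∎

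### C.1. Proof for Theorem 4.1

A *block* consists of two consecutive dates for $\mathcal M_{\rm two}$ and of one date for $\mathcal M_{\rm myo}$. We treat its $2L$ or $L$ dated goods as a single market. All endowments equal $\mathbf 1/N$.

**Step 1: A continuum of equilibria.** Let $n=D+1$. Give each agent a type $k(i)\in\{1,\dots,n\}$, using every type, with $k(1)=1$ and $k(2)=2$. Give each good a type $j(\ell)$, also using every type. For $\mathcal M_{\rm two}$, the first-date goods have types $1,\dots,n-1$ and the second-date goods have type $n$. The definition of $D$ makes this possible. Good $1$ is a first-date good.

Let $N_k$ and $L_j$ count the agents and goods of each type. For $k=k(i)$ and $j=j(\ell)$, set
$$a_{i\ell}=\frac{1+\mathbb 1\{k=j\}}{N_kL_j},\qquad m_{i\ell}=\frac{(n+1)\mathbb 1\{k=j\}-1}{N_k}.$$
Note that $\sum_im_{i\ell}=1$. The *base* utilities have the Stone–Geary form
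$$\bar u_i(x_i)=c_0\sum_\ell a_{i\ell}\,\psi(\zeta_{i\ell}),\qquad\zeta_{i\ell}=m_{i\ell}+\frac{x_{i\ell}-1/N}{R}.$$
Here $\psi:\mathbb R\to\mathbb R$ is smooth, with $\psi'>0>\psi''$, and equals $\log$ on an open interval containing the values $\zeta_{i\ell}(\theta)$ below. We choose $R$ small and then $c_0$ small. We add constants so that each date's utility lies in $[1/4,3/4]$.

For $\theta\in\Delta_n$ near the uniform vector $\theta^\circ$, define prices and an allocation $x(\theta)$ by
$$p_\ell(\theta)=\frac{1+\theta_j}{L_j},\qquad\zeta_{i\ell}(\theta)=\frac{\theta_k(1+\mathbb 1\{k=j\})}{N_k(1+\theta_j)}.$$
For small $R$, this allocation is interior. Direct calculation gives
$$\sum_i\zeta_{i\ell}(\theta)=1,\qquad p\cdot\zeta_i(\theta)=\frac{(n+1)\theta_k}{N_k}=p\cdot m_i,\qquad\theta_k\nabla\bar u_i(x_i(\theta))=\frac{c_0}R\,p.$$
These are market clearing, budget balance and optimality. So every $(x(\theta),p(\theta))$ is an equilibrium. The last identity also shows that $x^\circ=x(\theta^\circ)$ maximizes base welfare.

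Each agent's first-date bundle determines $\theta$ smoothly. If $k<n$, a good of type $k$ determines $\theta_k$. If $k=n$, the sum $\sum_{j<n}(1+\theta_j)/\theta_n=(n-\theta_n)/\theta_n$ determines $\theta_n$. In both cases the ratios $\theta_k/(1+\theta_j)$ give the remaining coordinates. The map from $\theta$ to this bundle is therefore bi-Lipschitz near $\theta^\circ$.

Fix a small interior neighborhood $\mathcal N$ of $x^\circ$ on which $\psi=\log$ applies, with room to spare. By strong concavity, allocations outside $\mathcal N$ lose at least a constant $w_0$ in base welfare. Fix a ball around $\theta^\circ$ on which $x(\theta)$ loses at most $w_0/20$. For small $\delta$, this ball contains a set $\Theta$ of $M\ge c\delta^{-D}$ points at which each agent's first-date bundles are $3\delta$ apart.

**Step 2: Hiding one equilibrium.** Define $u^0$ by adding $\gamma\delta$ to $\zeta_{11}$ and subtracting $\gamma\delta$ from $\zeta_{21}$, where $\gamma$ is a small constant. Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. For $\theta\in\Theta$, put
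$$u_i^\theta(y)=u_i^0(y)+v_i\cdot(y-x_i(\theta))\;\chi\Big(\frac{y^{(1)}-x_i^{(1)}(\theta)}\delta\Big).$$
The superscript $(1)$ selects first-date goods, and $v_i=\nabla(\bar u_i-u_i^0)(x_i(\theta))$.

The vector $v_i$ is supported on good $1$ and has norm $O(\gamma\delta)$. The added term thus depends only on first-date goods. It has size $O(\delta^2)$ and $C^2$ norm $O(\gamma)$. For small $\gamma$, the utilities remain time-separable, smooth, strongly concave and strictly increasing, uniformly in $\delta$. They are therefore regular and risk-averse for small $\kappa$.

The gradients at $x(\theta)$ have been restored, so $(x(\theta),p(\theta))$ is an equilibrium of $u^\theta$. Say that an allocation *hits* $\theta$ if some agent's first-date bundle is within $\delta$ of $x_i^{(1)}(\theta)$. An allocation hits at most $N$ points of $\Theta$.

**Step 3: Nearby outcomes that miss $\theta$ have a gap.** Let $x\in\mathcal N$ clear the market without hitting $\theta$. Let $p\ge0$, and let $w$ be a common income with $p\cdot x_i\le w$ for all $i$. We claim that the gap $g$ of this outcome under $u^\theta$ satisfies
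$$g\ge c_1\delta^2.\tag{5}$$

We may assume that $g$ is below a small constant. Then $p\ne0$, and we normalize $\|p\|_1=1$. Deviating along $\mathbf 1$ shows that $w-p\cdot x_i\le Cg$. Hence $p\cdot x_i=1/N+O(g)$.

Deviating along the part of the gradient orthogonal to $p$ shows that $\nabla u_i^\theta(x_i)=\mu_ip+O(\sqrt g)$. So $\mu_i$ and all prices are of constant order. Since $x$ does not hit $\theta$, this gradient is $\nabla u_i^0(x_i)$. In the shifted coordinates that define $u^0$, it follows that
$$p_\ell\zeta_{i\ell}=\frac{a_{i\ell}}{\sum_{\ell'}a_{i\ell'}}\;p\cdot\zeta_i+O(\sqrt g).\tag{6}$$

Let $\bar p$ be the total price of the goods of type $1$. We have
$$\sum_ip\cdot\zeta_i=1,\qquad\sum_{i:\,k(i)=1}p\cdot\zeta_i=(n+1)\bar p-1+\gamma\delta p_1+O(g).$$
For an agent of type $k$, the coefficients in (6) sum to $(1+\mathbb 1\{k=1\})/(n+1)$ over the goods of type $1$. Summing (6) over these goods and all agents gives
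$$\bar p=\bar p+\frac{\gamma\delta p_1}{n+1}+O(\sqrt g).$$
This proves (5).

For small $\delta$, welfare under $u^\theta$ is uniformly within $w_0/40$ of base welfare. Let ${\rm loss}$ be the welfare of $x(\theta)$ minus that of $x$. Then ${\rm loss}\ge w_0\mathbb 1\{x\notin\mathcal N\}-w_0/10$. So every block outcome satisfies
$$\frac g{c_1\delta^2}+\frac{\rm loss}{w_0}+\mathbb 1\{x\text{ hits }\theta\}\ge\frac9{10}.\tag{7}$$

**Step 4: Many blocks.** An episode consists of $H'\ge H/2$ blocks. Each block starts in an independent uniform state, and its second state, if there is one, is fixed. Every starting node $z$ receives an independent uniform parameter $\theta_z\in\Theta$.

In any plan, the agents have a common income within each block. An agent can spend all of it on the reached histories, and can deviate in different blocks separately. Hence the gap of the plan is at least the expected sum of its block gaps.

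Conversely, use $(x(\theta_z),p(\theta_z))$ in every block, with zero prices on unreached successors. This is an equilibrium, so $W^\star-W$ is at least the expected sum of block losses.

Fix $z$ and condition on the other parameters. Node $z$ is visited $K/S$ times in expectation. Draw a history ending at $z$, and list the points of $\Theta$ that the output plan hits there. By Lemma C.1, this list contains $\theta_z$ with probability at most $1/2$ whenever $K\le cS\delta^{-D-4\sigma}$. Summing (7) over blocks gives
$$\frac{\mathbb E[{\rm Gap}]}{c_1\delta^2}+\frac{\mathbb E[W^\star-W]}{w_0}\ge\frac25H'.$$
Thus $\mathbb E[{\rm SubOpt}]\ge cH\delta^2$. Taking $\delta^2=C\varepsilon/H$ proves the theorem. ∎

### C.2. Proof for Theorem 4.2

Let $p^\circ=\mathbf 1/L$ and $\rho=1/(2L)$. Each agent has endowment $e=\mathbf 1/2$ at both dates.

**The market.** A plan has spot prices $p',p\in\Delta_L$, asset prices $q\in\mathbb R^L$, and affordable streams that clear the market. A stream $(y',y)$ is affordable if some swap $\vartheta\in\mathbb R^L$ satisfies
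$$\mathbf 1\cdot\vartheta=0,\qquad|\vartheta|\le\frac1{4\rho},\qquad p'\cdot(y'-e)+q\cdot\vartheta\le0,\qquad p\cdot(y-e)\le p\cdot\vartheta.$$
This structure is competitive.

**The utilities.** Let $\mathcal K_0$ be the ball in $\Delta_L$ of radius $\rho-\delta^2$ around $p^\circ$. On the sphere of radius $\rho$, choose $M\ge c\delta^{-(L-2)}$ points $p^j$ that are $3\delta$ apart. Put $\mathcal K_j={\rm conv}(\mathcal K_0\cup\{p^j\})$.

The target allocation $x^\circ$ gives agent 1 the bundle $\frac14\mathbf 1$ at the first date and $\frac34\mathbf 1$ at the second. Agent 2 receives the rest. In economy $j$, each agent at each date has utility
$$u^j(y)=F\Big(\min_{k\in\mathcal K_j}k\cdot(y-x^\circ)\Big),\qquad F(m)=\log\big(2+\min\{m,m/2\}\big),$$
where $x^\circ$ denotes her target at that date. These utilities are risk-averse and satisfy Assumption 2.2 for small $\kappa$.

We have $|u^j-u^0|\le C\delta^2$. Let $v^\perp$ denote the part of a vector $v$ orthogonal to $\mathbf 1$, and take $v=y-x^\circ$. If $u^j(y)\ne u^0(y)$, then
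$$-(p^j-p^\circ)\cdot v^\perp>(\rho-\delta^2)|v^\perp|.$$
This places $p^\circ-\rho v^\perp/|v^\perp|$ within $\delta$ of $p^j$, which can happen for at most one $j$. So Lemma C.1 applies.

**The target is an equilibrium for $j\ge1$.** Take $p'=p=p^j$ and $q=p^j-p^\circ$. Let the agents hold the opposite swaps $\pm q/(4\rho^2)$. These finance $x^\circ$ exactly. For any affordable stream, adding the two budget constraints shows that the two arguments of $F$ have nonpositive sum. Its utility is therefore at most $2F(0)$, which $x^\circ$ attains. Hence $W^\star\ge4F(0)$.

**A good plan reveals $j$.** Suppose a plan has ${\rm SubOpt}\le\varepsilon'=c_2\delta^2$, with $c_2$ small. At either date, let the agents' bundles differ from their targets by $v$ and $-v$. Let $m_1,m_2$ be the arguments of $F$. Then
$$m_1+m_2\le-\rho|v^\perp|,\qquad|m_1|+|m_2|\ge|p^\circ\cdot v|.$$
Since $F(m)-F(0)\le\frac38m-\frac18|m|$, welfare at that date is at most $2F(0)-c|v|$. Thus the plan's allocation is within $C\varepsilon'$ of $x^\circ$.

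Agent 1's second budget constraint now gives
$$\frac14-C\varepsilon'\le p\cdot\vartheta\le\frac{|p-p^\circ|}{4\rho},$$
so $|p-p^\circ|\ge\rho-C\varepsilon'$.

Let $d={\rm dist}(p,\mathcal K_j)$. If $d>0$, let $\nu$ be the unit vector from $p$ toward its projection on $\mathcal K_j$. Adding $(\nu-(p\cdot\nu)\mathbf 1)/10$ to a second-date bundle costs nothing and stays in $X$. It raises the argument of $F$ by at least $d/10$. Hence $d\le C\varepsilon'$.

Write the projection of $p$ as $\tilde p=(1-r)p^j+rk$ with $k\in\mathcal K_0$. Then
$$\rho-C\varepsilon'\le|\tilde p-p^\circ|\le\rho-r\delta^2,$$
so $r\le1/2$. Also $|\tilde p-p^\circ|^2\le\rho^2-r(1-r)|p^j-k|^2$, which gives $|\tilde p-p^j|^2\le C\varepsilon'$. Therefore $|p-p^j|\le\delta$, and the plan identifies $j$.

By Lemma C.1, this happens with average probability at most $1/2$ when $K\le c\delta^{-(L-2)-4\sigma}$. In that case $\mathbb E[{\rm SubOpt}]\ge c_2\delta^2/2$. Taking $\delta^2=C\varepsilon$ completes the proof. ∎
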